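# Quantile Regression with Censoring and a Binary Endogenous Regressor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The censored quantile instrumental variable estimator of Chernozhukov, Fernández-Val and Kowalski is $\sqrt n$-consistent with no condition on the tails of the response, but it needs a continuous endogenous regressor. We study what remains when the regressor and the instrument are binary and all conditional quantiles are affine in the control variable within each treatment group. Without censoring, the coefficient functions are identified whenever the conditional distributions have no atoms or gaps. With left censoring, identification depends on the right tail. Among models whose control coefficient is at least $\underline b$ in absolute value, quantiles that suitably clear the censoring point are identified if the exponential tail rate $\kappa$ satisfies $\kappa\underline b>\kappa^*$, for an explicit constant $\kappa^*$. This threshold is sharp for all propensity score ratios outside a countable set. Below it, location models with logistic or Student errors are unidentified at every quantile level, however low the censoring point. For the same ratios, the minimax rate over a class with $s$ derivatives and tail rate $\kappa$ has exponent $\min\{s/(2s+1),\,(1-\kappa^*/(\kappa\underline b))_+\}$.

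## 1. Introduction

Endogenous regressors are often discrete. A worker joins a training program or does not, and a household is insured or is not. The responses in such studies, earnings or medical spending for example, are often censored at zero, and the instrument is often a randomized offer with two values.

Chernozhukov, Fernández-Val and Kowalski (2015), henceforth CFK, treat censoring and endogeneity together when the regressor $D$ is continuous. Their censored quantile instrumental variable (CQIV) estimator recovers a control variable $V$ as the conditional rank of $D$ and includes it in a censored quantile regression. Under their regularity conditions it converges at the rate $\sqrt n$. Following Powell (1986), censoring does no harm at quantiles above the censoring point, and the tails of the response play no role.

The equations of their model also make sense for a binary $D$, but the first stage then reveals only an interval containing $V$. We ask how much of the theory can be extended to this case by any estimator. We use the second stage regressors $(1,D,V,DV)$ and a binary instrument, and obtain three results.

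First, without censoring, the loss of $V$ does not destroy identification. Two instrument values determine all four coefficient functions, provided the conditional quantile functions are continuous and strictly increasing. No condition on tails, differentiability or the sign of the endogeneity is needed.

Second, Powell's principle fails. Suppose that the probabilities of $D=0$ at the two instrument values are $1/2$ and $3/4$, and that the latent response in this group is $bV$ plus an independent standard logistic error. If $0<b<4\log 2$, then censoring at any finite point leaves the coefficient of $V$ unidentified at every quantile level. If $b>4\log2$, the coefficient is locally identified at all sufficiently high levels. We find the corresponding threshold for general propensity scores, and show that it is sharp outside a countable set of ratios.

Third, the rate $\sqrt n$ is lost even where identification holds. For the same ratios, we find the minimax exponent over a class of smooth models with exponential tails. It equals the exponent of univariate density estimation when the tails are thin, and falls continuously to zero at the identification threshold.

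### 1.1. Literature review

Imbens and Newey (2009) and CFK develop control variable methods for continuous regressors. Chernozhukov, Fernández-Val, Newey, Stouli and Vella (2020) and Newey and Stouli (2021) show that, in specifications like ours, a binary instrument suffices when $V$ can be recovered. Chesher (2005) obtains bounds for discrete regressors.

For a binary treatment, the closest result is that of Brinch, Mogstad and Wiswall (2017). They show that a binary instrument identifies conditional *means* that are affine in $V$, a specification that goes back to Olsen (1980). Their problem is a system of two linear equations in each group, because means commute with averaging over $V$. Quantiles do not, and ours is a nonlinear problem in two unknown functions. Carneiro and Lee (2009) and Yu (2014) recover distributions and quantiles given $V$ by differentiating in a continuous propensity score.

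Imbens and Rubin (1997), Abadie, Angrist and Imbens (2002) and, with censoring, Frandsen (2015) identify distributions or quantiles for compliers. The complier distributions are part of the data from which we start. Chernozhukov and Hansen (2005) and Chernozhukov, Fernández-Val, Han and Wüthrich (2024) go beyond compliers under rank similarity and copula invariance, respectively. We impose neither. Hausman, Liu, Luo and Palmer (2021) recover a linear quantile process from a different mixture, caused by error in the response. We know of no earlier identification theorem for the present model, and no earlier version of the threshold or the rates.

The proofs borrow several classical ideas. Comparing two solutions in $L^1$ through their level sets is familiar from conservation laws (Kruzhkov, 1970). The last step of Theorem 1 is a Fourier argument of the Choquet and Deny (1960) type. The counterexamples follow the Lyapunov–Perron construction of stable manifolds. The statistical lower bounds use the lemmas of Le Cam and Assouad (Tsybakov, 2009, Chapter 2).

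### 1.2. Plan of the paper

Section 2 gives the model and the results. Section 3 works out an example and explains the threshold. Section 4 concludes. All proofs are in the appendices.

## 2. The Control Variable Model with a Binary Regressor

### 2.1. The model

We observe independent copies of $(Y,D,Z)$, where

$$
Y=\max(Y^*,C),\qquad Y^*=X'\beta(U),\qquad X=(1,D,V,DV)',\qquad D=1\{V>p_Z\}. \tag{2.1}
$$

The instrument $Z$ takes the values $0$ and $1$ with positive probability, and $0<p_0<p_1<1$. The pair $(U,V)$ is uniform on the unit square and independent of $Z$. The censoring point $C$ is a known constant, and $C=-\infty$ means no censoring. This is the triangular system of CFK with a two-valued first stage quantile function.

In the group $D=d$, write the conditional quantile function of $Y^*$ as

$$
Q_d(u,v)=(1,d,v,dv)\,\beta(u)=a_d(u)+b_d(u)\,v .
$$

The slope $b_d$ measures endogeneity, and $Q_1-Q_0$ is the marginal quantile treatment effect. The support of $V$ is $\mathcal V_0=[0,p_1]$ in group $0$ and $\mathcal V_1=[p_0,1]$ in group $1$. The point $p_d$ divides $\mathcal V_d$ into two adjacent intervals. For $y\ge C$,

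$$
P(Y\le y,D=0\mid Z=z)=\int_0^{p_z}P\{Q_0(U,v)\le y\}\,dv, \tag{2.2}
$$

and the formula for $D=1$ has an integral over $[p_z,1]$. In each group, therefore, the data give the averages of the conditional distribution function over two adjacent intervals of $v$. Two models are *observationally equivalent* if they give the same law of $(Y,D,Z)$.

### 2.2. Regularity conditions

The first assumption excludes atoms and gaps in the conditional distributions. It applies to every model we consider, including the alternatives to the true one.

**Assumption 1** (Model). *The system (2.1) holds, $\beta$ is continuous on $(0,1)$, and $u\mapsto Q_d(u,v)$ is strictly increasing for each $d$ and each $v\in\mathcal V_d$.*

Now fix a group $d$ in which the slope has constant sign. Let $T$ be the length of $\mathcal V_d$. Let $\ell$ be the length of whichever of its two subintervals has the lower quantiles.

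| Group | $T$ | $\ell$ if $b_d>0$ | $\ell$ if $b_d<0$ |
|---|---|---|---|
| $d=0$ | $p_1$ | $p_0$ | $p_1-p_0$ |
| $d=1$ | $1-p_0$ | $p_1-p_0$ | $1-p_1$ |

The function

$$
\Lambda(x)=\frac{Te^{-x\ell}+\ell e^{-xT}}{T-\ell} \tag{2.3}
$$

decreases from $\Lambda(0)>1$ to zero. Define $\kappa^*>0$ by $\Lambda(\kappa^*)=1$.

The next assumption is used only to show that $\kappa^*$ cannot be improved. It excludes countably many ratios.

**Assumption 2** (Propensity scores). *The ratio $T/\ell$ is irrational, or is an odd integer divided by an even integer.*

Our counterexamples start from a location model whose error has a positive, infinitely differentiable density $g$ with

$$
\sup_y\frac{|g^{(j)}(y)|}{g(y)}<\infty\ \text{ for every } j,\qquad \inf_{y\ge0}e^{\kappa y}g(y)>0. \tag{2.4}
$$

The logistic density with scale $1/\kappa$ satisfies (2.4). Student densities satisfy it for every $\kappa>0$.

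### 2.3. Main identification results

**Theorem 1** (Identification without censoring). *Let $C=-\infty$. Two observationally equivalent models that satisfy Assumption 1 have the same $\beta(u)$ for every $u\in(0,1)$.*

The slopes may be unbounded, vanish on any closed set and change sign infinitely often. The instrument cannot be dropped: if $p_0=p_1$, a model with zero slopes always fits the data.

**Remark 1** (Ordered regressors). The proof treats one group at a time. It therefore also applies when $D$ has finitely many values and is nondecreasing in $V$ given $Z$. Suppose that the lowest and the highest value each have positive conditional probabilities that differ across the two instrument values. Then $Q_d$ is identified at these two values of $d$, which determines $\beta$.

**Theorem 2** (Identification threshold under censoring). *Let $C$ be finite, let Assumption 1 hold, and fix a group $d$.*

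*(a) Suppose that $|b_d(u)|\ge\underline b>0$ for all $u$, and that $\mathrm E[e^{\mu Y}\mid D=d]<\infty$ for some $\mu$ with $\mu\underline b>\kappa^*$. Then every observationally equivalent model with $|\tilde b_d|\ge\underline b$ satisfies*

$$
(\tilde a_d(u),\tilde b_d(u))=(a_d(u),b_d(u))\quad\text{whenever } Q_d(u,p_d)>C.
$$

*(b) Suppose that $Q_d(u,v)=G^{-1}(u)+bv$ with $b\ne0$, that the density of $G$ satisfies (2.4) with $0<\kappa|b|<\kappa^*$, and that Assumption 2 holds. Then for every $u\in(0,1)$, every $\epsilon>0$ and every integer $s\ge1$, there is an observationally equivalent model such that $\tilde a_d$ and $\tilde b_d$ are $s$ times continuously differentiable and*

$$
\tilde b_d(u)\ne b,\qquad \sup_{u'}|\tilde b_d(u')-b|\le\epsilon .
$$

The constant in (a) is thus the best possible under Assumption 2. If $\mu\underline b<\kappa^*$, apply (b) to a logistic error with $\kappa$ slightly above $\mu$ and with $|b|$ slightly above $\underline b$. Both models then meet the slope and moment restrictions.

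Part (b) puts no restriction on $u$ or $C$. It applies when the probability of censoring is arbitrarily small and the $u$-quantile is far above $C$ for every $v$. The alternative leaves the other group unchanged. Since distinct lines meet at most once, the treatment effect $Q_1(u,v)-Q_0(u,v)$ is unidentified at all $v$ except possibly one. The size of the discrepancy that we construct does depend on $u$ and $C$.

### 2.4. Main estimation results

We state the rates for group $0$ with a positive slope, so that $(\ell,T)=(p_0,p_1)$. The other three cases take this form after a translation or reflection of $v$. Write the latent response in the group as $\xi+\gamma(\xi)V$, where $\xi$ has distribution function $G$. Thus $a_0=G^{-1}$ and $b_0=\gamma\circ G^{-1}$.

Fix the first stage, a finite $C$, an interval $\mathcal U=[u_1,u_2]$ with $0<u_1<u_2<1$, an integer $s\ge1$, and positive constants $\kappa,\underline b,L$.

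**Assumption 3** (Smoothness and tails). *The functions $G$ and $\gamma$ are $s$ times continuously differentiable on $\mathbb R$, $G$ is strictly increasing, and $G(C)\le u_1$. For all $y$ and $0\le j\le s$,*

$$
|(1-G)^{(j)}(y)|\le Le^{-\kappa\max(y,0)},\qquad |\gamma^{(j)}(y)|\le L,\qquad \gamma(y)\ge\underline b,\qquad |\gamma'(y)|\le\tfrac12 .
$$

The condition $G(C)\le u_1$ keeps every conditional quantile with level in $\mathcal U$ at or above $C$. Let $\Theta$ be the set of pairs $\theta=(G,\gamma)$ satisfying Assumption 3. With the infimum taken over all estimators based on $n$ observations, define

$$
R_n=\inf_{\hat a,\hat b}\ \sup_{\theta\in\Theta}\ \mathrm E\int_{\mathcal U}\big(|\hat a(u)-a_0(u)|+|\hat b(u)-b_0(u)|\big)\,du,
$$

$$
\rho_1=\frac{s}{2s+1},\qquad \rho_2=1-\frac{\kappa^*}{\kappa\underline b}.
$$

**Theorem 3** (Minimax rate). *Let $L$ be sufficiently large, given $s,\kappa,\underline b,C$ and $\mathcal U$. The following bounds hold for all large $n$, with constants that may depend on $r$.*

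*(a) If $0<r\le\rho_1$ and $r<\rho_2$, then $R_n\lesssim n^{-r}$.*

*(b) $R_n\gtrsim n^{-\rho_1}$.*

*(c) Under Assumption 2, $R_n\gtrsim n^{-r}$ for every $r>\max(\rho_2,0)$.*

*In particular, $R_n\asymp n^{-s/(2s+1)}$ if $\rho_2>\rho_1$. Under Assumption 2,*

$$
\lim_{n\to\infty}\frac{-\log R_n}{\log n}=\min\Big\{\frac{s}{2s+1},\ \Big(1-\frac{\kappa^*}{\kappa\underline b}\Big)_+\Big\}.
$$

**Remark 2** (Scope of the lower bound). The proof of (b) uses only location models with a known slope. It also applies when $Y^*$ is observed, when the instrument has any distribution with $p_Z$ bounded away from zero, and when the loss is $|\hat a(u)-a_0(u)|$ at one interior point of $\mathcal U$. A continuous instrument therefore does not restore the rate $\sqrt n$.

**Remark 3** (The estimator). The bound (a) is attained by a minimum distance fit to two density estimates, in an $L^1$ norm that gives exponentially growing weight to the right tail. It uses the constants of the class. We make no claim about its computational cost.

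## 3. An Illustration

Take $p_0=1/2$, $p_1=3/4$ and $Q_0(u,v)=G^{-1}(u)+bv$ with $b>0$. Then $T/\ell=3/2$, so Assumption 2 holds. With $x=e^{-\kappa^*/4}$, the equation $\Lambda(\kappa^*)=1$ becomes $3x^2+2x^3=1$. Hence $x=1/2$ and $\kappa^*=4\log2$.

Without censoring, every row of the following table is identified by Theorem 1. With any finite $C$, Theorem 2 gives the conclusions shown. The positive ones refer to levels with $G^{-1}(u)+b/2>C$.

| Error | Slope | Conclusion for $b_0(u)$ |
|---|---|---|
| Normal | $b>0$ | Identified among models with slope bounded away from zero |
| Standard logistic | $b>4\log2$ | Identified among models with $\inf_u\tilde b_0(u)>4\log2$ |
| Standard logistic | $0<b<4\log2$ | Unidentified at every $u$ |
| Student | $b>0$ | Unidentified at every $u$ |

A first order calculation, which the proofs do not rely on, explains the table. The observed densities are differences of the three functions $G(y)$, $G(y-b\ell)$ and $G(y-bT)$, divided by $b$. Adding the same function $\sigma(y)$ to all three leaves the differences unchanged. To first order, the quantiles remain affine in $v$ when

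$$
\sigma(y+b\ell)=\frac{T-\ell}{T}\,\sigma(y)+\frac{\ell}{T}\,\sigma(y+bT).
$$

This is a mean value property, so a continuous solution that vanishes at both ends of the line is zero. Censoring removes the requirement at the left end, and damped oscillations become admissible. In the example, one of them is $\sigma(y)=16^{-y/b}\cos(4\pi y/b)$. A small multiple of it can be added to $G$ without destroying monotonicity if the density of $G$ decays more slowly than $16^{-y/b}$. This gives the threshold.

## 4. Conclusion

Continuity of the endogenous regressor supports two separate features of CQIV, the parametric rate and the insensitivity to censoring. With a binary regressor the first is lost even in smooth location models. With a binary instrument as well, the second depends on the tail opposite to the censoring, although the uncensored model is identified.

We have treated quantiles that are affine in $V$ and have not considered other transformations of the control variable, such as $\Phi^{-1}(V)$. We also leave open identification exactly at the threshold, and the best threshold for the ratios excluded by Assumption 2.

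## Appendix A. Notation

Fix a group and drop the index $d$. Translate or reflect $\mathcal V_d$ onto $[0,T]$ and call the new coordinate $t$. Put $t_0=0$, $t_1=\ell$ and $t_2=T$, where $\ell$ is the image of $p_d$. When the slope has constant sign, we orient $t$ to make it positive. This agrees with the definition of $\ell$ in Section 2.2. Write

$$
q(u,t)=a(u)+b(u)t,\quad F(y,t)=P\{q(U,t)\le y\},\quad q_k=q(\cdot,t_k),\quad F_k=F(\cdot,t_k).
$$

We call $q(u,\cdot)$ the *line* of level $u$. By Assumption 1, $F$ is continuous. For $u\in(0,1)$, we have $F(y,t)\ge u$ if and only if $q(u,t)\le y$, and the same holds with equalities.

For $k=1,2$, let $M_k$ be the image under $q$ of Lebesgue measure on $(0,1)\times[t_{k-1},t_k]$. Let $H_k(y)$ be the average of $F(y,\cdot)$ over $[t_{k-1},t_k]$. By (2.2), two models are observationally equivalent exactly when they have the same first stage and, in each group, the same restrictions of $M_1$ and $M_2$ to $(C,\infty)$. These restrictions determine $H_k(y)$ for $y>C$.

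We use three elementary facts.

**(F1)** *Each $F(y,\cdot)$ is monotone.* The sets $\{t:F(y,t)\ge u\}=\{t:q(u,t)\le y\}$ are nested. Each is empty, all of $[0,T]$, or an interval containing exactly one endpoint. By nesting, the endpoint is the same for all $u$.

**(F2)** *If $b>0$, then $H_1\ge H_2$, with strict inequality at every point $y=q_1(u)$.* Indeed, at such a point $F(y,t)>u$ for $t<t_1$ and $F(y,t)<u$ for $t>t_1$. If $b<0$, the inequalities are reversed.

**(F3)** *If $b>0$, then $M_k$ has the density*

$$
h_k(y)=\int_0^1 1\{q_{k-1}(u)\le y<q_k(u)\}\,\frac{du}{b(u)}=\int_{F_k(y)}^{F_{k-1}(y)}\frac{du}{b(u)} .
$$

This is the change of variable $y=q(u,t)$ for fixed $u$.

A tilde marks the objects of a second model. We put $A=T/(T-\ell)$ and, for finite $C$,

$$
\|f\|_\mu=\int_C^\infty e^{\mu y}|f(y)|\,dy.
$$

The letter $K$ denotes constants that may change from line to line.

## Appendix B. Proof of Theorem 1

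Suppose that $M_k=\tilde M_k$ for $k=1,2$.

**Step 1.** We first reduce to positive slopes. By (F1) and continuity, $H_1(y)=H_2(y)=u$ holds if and only if $F(y,\cdot)\equiv u$. For $u\in(0,1)$, this is equivalent to $b(u)=0$ and $a(u)=y$. Hence $b$ and $\tilde b$ have the same zeros, and $a=\tilde a$ there.

Let $(u',u'')$ be a component of $\{b\ne0\}$. Let $I$ be the open interval with endpoints $a(u')$ and $a(u'')$, read as $-\infty$ if $u'=0$ and as $+\infty$ if $u''=1$. In both models, a line lies in $I$ if its level is in $(u',u'')$ and avoids $I$ otherwise. Restrict the measures $M_k$ to $I$ and rescale $(u',u'')$ to $(0,1)$. This gives two models with equal measures $M_k$ and slopes that never vanish. The slopes have the same sign by (F2). After a reflection of $t$, we may assume $b,\tilde b>0$.

**Step 2.** We show that no line of one model crosses a line of the other. For a triple $x=(x_0,x_1,x_2)$, put

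$$
\mathcal Dx=\frac{T-\ell}{T}\,x_0+\frac{\ell}{T}\,x_2-x_1 .
$$

If $x_k$ is affine in $t_k$, then $\mathcal Dx=0$ and $\mathcal D|x|\ge0$. The inequality is strict when $x_0x_2<0$.

Suppose that $q(u^*,\cdot)-\tilde q(\tilde u^*,\cdot)$ takes both signs on $[0,T]$. Define

$$
B(u)=\int_{u^*}^u\frac{du'}{b(u')},\qquad \tilde B(u)=\int_{\tilde u^*}^u\frac{du'}{\tilde b(u')},\qquad \Delta_k(w)=q_k(B^{-1}(w))-\tilde q_k(\tilde B^{-1}(w)).
$$

The function $\mathcal D|\Delta(w)|$ is continuous and nonnegative on its domain, and positive at $w=0$.

For small $\epsilon>0$, let $[x]_\epsilon$ be the point of $[\epsilon,1-\epsilon]$ nearest to $x$. Put

$$
w_k=B([F_k]_\epsilon),\qquad \tilde w_k=\tilde B([\tilde F_k]_\epsilon),\qquad \sigma_k=\tilde w_k-w_k.
$$

By (F3), $w_{k-1}-w_k$ is the part of $h_k$ contributed by levels in $[\epsilon,1-\epsilon]$. Its $L^1$ distance from $h_k$ is $2\epsilon(t_k-t_{k-1})$. Since $h_k=\tilde h_k$ almost everywhere, $\|\sigma_{k-1}-\sigma_k\|_{L^1}\le4\epsilon T$. Therefore

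$$
\int\mathcal D|\sigma(y)|\,dy\le4\epsilon T. \tag{B.1}
$$

We compute the same integral from the identity

$$
|\sigma_k(y)|=\int J_k(y,w)\,dw,\qquad J_k(y,w)=\big|1\{w_k(y)\ge w\}-1\{\tilde w_k(y)\ge w\}\big| .
$$

Let $E_\epsilon=(B(\epsilon),B(1-\epsilon))$, and define $\tilde E_\epsilon$ likewise. For $w\in E_\epsilon$, the first indicator equals $1\{y\ge q_k(B^{-1}(w))\}$. For $w$ outside the closure of $E_\epsilon$, it depends on neither $y$ nor $k$. Apart from four values of $w$, there are three cases.

- If $w$ is in both intervals, then $\int\mathcal DJ(y,w)\,dy=\mathcal D|\Delta(w)|$.
- If $w$ is in exactly one, then $J_k$ is $1\{y\ge x_k\}$ or its complement, with $x_k$ affine in $t_k$. Thus $\int\mathcal DJ\,dy=\mp\mathcal Dx=0$.
- If $w$ is in neither, then $\mathcal DJ=0$.

The function $\mathcal DJ$ is bounded and has bounded support. Fubini's theorem and (B.1) give

$$
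\int_{E_\epsilon\cap\tilde E_\epsilon}\mathcal D|\Delta(w)|\,dw\le4\epsilon T .
$$

For all small $\epsilon$, the domain contains a fixed neighborhood of zero. Letting $\epsilon\to0$ gives a contradiction.

**Step 3.** We show that the models have the same lines. The numbers $y_-=\inf q_0$ and $y_+=\sup q_2$, possibly infinite, are the ends of the support of $M_1+M_2$. They are therefore common to both models.

Suppose that $\tilde q_1(\tilde u)>q_1(u)$ for all $u$. Step 2 gives $\tilde q_2(\tilde u)\ge y_+$, which is impossible because $\tilde q_2$ is strictly increasing with supremum $y_+$. The same argument applies at the lower end. So each line of the second model meets a line of the first at the interior point $t_1$. By Step 2 the two lines coincide. Exchanging the roles of the models, we obtain an increasing bijection $\psi$ of $(0,1)$ such that

$$
\tilde q(\psi(u),\cdot)=q(u,\cdot).
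$$

**Step 4.** It remains to show that $\psi$ is the identity. Consider the locally finite, atomless signed measure

$$
\nu(du)=\frac{d\psi(u)-du}{b(u)},\qquad\text{for which}\quad\int b\,d|\nu|\le2 .
$$

Let $N$ and $N^*$ be the distribution functions of $\nu$ and $|\nu|$, normalized to vanish at $1/2$.

Suppose that $F_k(y)=0$ for some $k$ and some $y\in(y_-,y_+)$. Then $q_2(u)>y$ for all $u$, while $q_0(u)\downarrow y_-<y$ as $u\downarrow0$. So $b$ is bounded away from zero near $u=0$, and $|\nu|$ is finite there. The case $F_k(y)=1$ is symmetric. It follows that $N\circ F_k$ and $N^*\circ F_k$ are finite and continuous on $(y_-,y_+)$.

By (F3), $\tilde h_k-h_k=N\circ F_{k-1}-N\circ F_k$. Hence the three functions $N\circ F_k$ coincide on $(y_-,y_+)$. The total variation of $N\circ F_k$ on $[y,y']$ is $N^*(F_k(y'))-N^*(F_k(y))$, so these increments do not depend on $k$ either. Thus there are constants $c_1,c_2\ge0$ with

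$$
N^*\circ F_{k-1}-N^*\circ F_k=c_k\quad\text{on }(y_-,y_+). \tag{B.2}
$$

The integral of the left side over $(y_-,y_+)$ is $(t_k-t_{k-1})\int b\,d|\nu|$. If $\nu\ne0$, this integral is positive and finite. Then $c_1,c_2>0$ and the interval $(y_-,y_+)$ is bounded.

In that case, the set $\{y\in(y_-,y_+):F_k(y)<u\}$ has length $q_k(u)-y_-$, which is affine in $t_k$. Hence $\int_{y_-}^{y_+}\phi(F_k(y))\,dy$ is affine in $t_k$ for every bounded Borel function $\phi$. Taking $\phi=\exp(i\lambda N^*)$ and using (B.2), we get

$$
\Big(\frac{T-\ell}{T}e^{i\lambda c_1}+\frac{\ell}{T}e^{-i\lambda c_2}-1\Big)\int_{y_-}^{y_+}e^{i\lambda N^*(F_1(y))}\,dy=0 .
$$

For small $\lambda\ne0$, the first factor has negative real part. The second tends to $y_+-y_->0$ as $\lambda\to0$. This contradiction shows that $\nu=0$, so $\psi(u)=u$. $\square$

## Appendix C. Proofs of Theorems 2 and 3

The proofs use three lemmas, which are stated and proved in Sections C.3 to C.5.

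### C.1. Proof of Theorem 2

**Part (a).** Fix $u$ with $q_1(u)>C$. By (F2) at $y=q_1(u)$, the slopes of the two models have the same sign. So we may take $b,\tilde b\ge\underline b$. The measures $M_k$ and $\tilde M_k$ agree on $(C,\infty)$, and both models therefore meet the moment condition of Lemma 1. That lemma gives $S_0=S_1=S_2=0$.

In the notation of the lemma, (C.2) now shows that $y_k(w)\vee C=\tilde y_k(w)\vee C$ for almost every $w$. Let $w^*=\int_u^1du'/b(u')$. On an open interval containing $(0,w^*]$ we have $y_2>y_1>C$. By continuity, $\tilde y_1=y_1$ and $\tilde y_2=y_2$ on this interval. Hence the two models have the same line at each index $w\le w^*$.

In either model, the level of the line with index $w^*$ is one minus the integral of the slope over the indices in $(0,w^*)$. So this level is $u$ in both.

**Part (b).** Take $b>0$ as in Appendix A. The change of coordinate shifts $G$ by a constant and preserves (2.4). Since $\kappa<\kappa^*/b$, Lemma 2 gives a root $z$ with real part $\alpha>0$, and a number $\mu>\kappa^*/b$, such that $\zeta=\kappa+\mu-2\alpha<0$.

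Choose $y_*$ with $y_*+1+2bT\le C$ and $y_*+2\le G^{-1}(u)$. Choose $\omega$ on the unit circle so that $\omega e^{-zG^{-1}(u)}>0$. Apply Lemma 3 with $\bar y=\infty$ and $\varepsilon=\delta e^{-\zeta y_*}$, and leave the other group unchanged.

By Lemma 3(iii), the new model is observationally equivalent to the original. By (i), its coefficients have $s$ continuous derivatives, $\sup|\tilde b-b|\le K\delta$, and $\tilde a(u)\to G^{-1}(u)$ as $\delta\to0$. By (ii),

$$
\tilde b(u)-b=\frac{b\,\varepsilon}{g(\tilde a(u))}\Big\{\operatorname{Re}\big(\omega e^{-z\tilde a(u)}\big)+O(\sqrt\delta)\Big\},
$$

which is positive for small $\delta$. $\square$

### C.2. Proof of Theorem 3

**Step 1.** We begin part (a) by estimating the observed densities. Since $r<\rho_2$, we can choose $\mu$ with

$$
\kappa^*/\underline b<\mu<\kappa(1-r).
$$

For $t\in[0,1]$, let $x(\cdot,t)$ be the inverse of $x\mapsto x+t\gamma(x)$. It satisfies $|x(y,t)-y|\le L$ and has bounded derivatives of orders $1$ to $s$. Put $\pi_z=P(Z=z)$. By (F3), the measure $P(Y\in\cdot,D=0,Z=z)$ has on $(C,\infty)$ the density $f_z=\pi_zf(\cdot;\theta,p_z)$, where

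$$
f(y;\theta,p)=\int_{x(y,p)}^{y}\frac{G'(x)}{\gamma(x)}\,dx .
$$

Assumption 3 gives $|f_z^{(j)}(y)|\le Ke^{-\kappa y}$ for $j\le s$, and $|\partial_pf(y;\theta,p)|\le Ke^{-\kappa y}$, uniformly over $\Theta$.

For $j=0,1,\dots$, let $I_j=(C+j,C+j+1]$ and $n_j=ne^{-\kappa j}$. If $n_j<1$, put $\hat f_z=0$ on $I_j$. Otherwise divide $I_j$ into $m_j=\lceil n_j^{1/(2s+1)}\rceil$ equal bins, and let $\hat f_z$ be the orthogonal projection density estimator on the piecewise polynomials of degree less than $s$. Its bias on $I_j$ is at most $Ke^{-\kappa j}m_j^{-s}$. Its integrated variance is at most $Km_je^{-\kappa j}/n$. In both cases,

$$
\mathrm E\int_{I_j}|\hat f_z-f_z|\le Ke^{-\kappa j}\min(1,n_j^{-\rho_1})\le Ke^{-\kappa j}n_j^{-r}.
$$

Since $\mu<\kappa(1-r)$, summing with the weights $e^{\mu j}$ gives $\mathrm E\|\hat f_z-f_z\|_\mu\le Kn^{-r}$.

**Step 2.** We complete part (a). Let $\hat\pi_z$ and $\hat p_z$ be the sample frequencies, with $\hat p_z=0$ if no observation has $Z=z$. Let $\hat\theta\in\Theta$ minimize

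$$
\sum_z\|\hat f_z-\hat\pi_zf(\cdot;\theta',\hat p_z)\|_\mu
$$

over $\theta'$ to within $1/n$. The maps $p\mapsto f(\cdot;\theta',p)$ lie in the separable space of continuous functions from $[0,1]$ to weighted $L^1$. We may therefore search over a countable subset of $\Theta$, which makes $\hat\theta$ measurable.

The sample frequencies have mean error $O(n^{-1/2})$. Step 1 and the triangle inequality give

$$
\mathrm E\|f(\cdot;\hat\theta,p_z)-f(\cdot;\theta,p_z)\|_\mu\le Kn^{-r},\qquad z=0,1.
$$

Now $h_1=f(\cdot;\theta,p_0)$ and $h_1+h_2=f(\cdot;\theta,p_1)$. Assumption 3 provides a constant $C'$ such that $q_0(u),q_1(u)\in[C,C']$ for all $u\in\mathcal U$ and all members of $\Theta$. Applying both parts of Lemma 1 to $\theta$ and $\hat\theta$ proves (a).

**Step 3.** We prove (b). Let $G^\circ$ be a logistic distribution function with scale $1/\kappa$ and $G^\circ(C)<u_1$. Take $L$ so large that, for every constant $b\in[\underline b,2\underline b]$, the pair $(G^\circ,b)$ satisfies Assumption 3 with $L/2$. Fix a nondegenerate compact interval $I$ with $G^\circ(I)\subset(u_1,u_2)$.

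Divide $I$ into $m=\lceil n^{1/(2s+1)}\rceil$ intervals of length $\delta$, with left endpoints $x_j$. Let $\phi$ be smooth and supported in $(0,1)$, with $\phi(1/2)=1$. For $\omega\in\{0,1\}^m$, take $\gamma\equiv\underline b$ and

$$
G_\omega(y)=G^\circ(y)+c\,\delta^s\sum_j\omega_j\,\phi\big((y-x_j)/\delta\big).
$$

For a small constant $c$, these pairs belong to $\Theta$, and $G_\omega'\ge(G^\circ)'/2$. The quantile functions differ only at levels in $\mathcal U$. Changing $\omega_j$ changes the quantile function by $c\,\delta^{s+1}\|\phi\|_{L^1}$ in $L^1$, and different $j$ affect disjoint intervals of levels.

Given $Z=z$, the density of $Y^*$ on the event $D=0$ is

$$
\{G_\omega(y)-G_\omega(y-\underline bp_z)\}/\underline b .
$$

Changing one $\omega_j$ changes this density by at most $Kc\delta^s$, on a set of length at most $2\delta$ where the density is bounded below. The chi-square divergence for one observation is thus at most $Kc^2\delta^{2s+1}\le Kc^2/n$. Censoring cannot increase it. Assouad's lemma gives $R_n\gtrsim m\delta^{s+1}\asymp n^{-\rho_1}$.

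The divergence bound is uniform over $p_z$ bounded away from zero. A single bump centered at $(G^\circ)^{-1}(u)$ moves the $u$-quantile by order $\delta^s$. These two observations and Le Cam's two-point bound justify Remark 2.

**Step 4.** We prove (c). By Lemma 2, we can choose $b\in(\underline b,2\underline b]$ close to $\underline b$, a root $z$ with real part $\alpha$ close to $\kappa^*/b$, and $\mu>\kappa^*/b$ close to $\kappa^*/b$, so that

$$
\zeta=\kappa+\mu-2\alpha<\kappa r .
$$

Apply Lemma 3 to $G^\circ$ with $\omega=1$, $y_*=C-1-2bT$, a small fixed $\delta$, and

$$
\bar y=\kappa^{-1}\log(K_0n),\qquad \varepsilon=\delta\min\{e^{-\zeta y_*},e^{-\zeta(\bar y+1)}\}\gtrsim n^{-r}.
$$

By (i), both the original and the perturbed model belong to $\Theta$. By (iii), their laws agree on $\{D=1\}$ and on $\{D=0,\ C<Y\le\bar y\}$. Each gives probability at most $Ke^{-\kappa\bar y}$ to $\{D=0,\ Y>\bar y\}$, and this also bounds the differences between the masses at $C$. For a large constant $K_0$, the total variation distance between the laws of the two samples is therefore at most $1/2$.

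For small $\delta$ we have $\tilde G(I)\subset\mathcal U$ and $\tilde g\ge g/2$, where $g=(G^\circ)'$. By (ii), for large $n$,

$$
\int_{\mathcal U}|\tilde b(u)-b|\,du\ge\frac b2\int_I|g\tilde\eta|\ge\frac{b\,\varepsilon}2\Big(\int_I|\operatorname{Re}e^{-zy}|\,dy-K\sqrt\delta\Big)\gtrsim\varepsilon .
$$

Le Cam's two-point bound proves (c). The final claims of the theorem follow from (a) to (c) and the bound $R_n\le K$ given by a constant estimator. $\square$

### C.3. Lemma on stability

Suppose that $b\ge\underline b>0$. Index the line of level $u$ by $w=\int_u^1du'/b(u')$, and let $y_k(w)$ be its value at $t_k$. For $w\ge\int_0^1du/b(u)$, put $y_k(w)=-\infty$. Define

$$
W_k(y)=\int_0^11\{q_k(u)>y\}\,\frac{du}{b(u)}=\int_0^\infty1\{y_k(w)>y\}\,dw .
$$

By (F3), $h_k=W_k-W_{k-1}$.

**Lemma 1** (Stability). *Let $C$ be finite, $b,\tilde b\ge\underline b$ and $\mu\underline b>\kappa^*$. Suppose that $\|h_k\|_\mu$ and $\|\tilde h_k\|_\mu$ are finite for $k=1,2$. Put $S_k=\|W_k-\tilde W_k\|_\mu$.*

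*(a) We have*

$$
\max_{k=0,1,2}S_k\le\frac{\|h_1-\tilde h_1\|_\mu+\|h_2-\tilde h_2\|_\mu}{1-\Lambda(\mu\underline b)} . \tag{C.1}
$$

*(b) Suppose also that $b,\tilde b\le L$, and that $q_k(u),\tilde q_k(u)\in[C,C']$ for $u\in\mathcal U$ and $k=0,1$. Then*

$$
\int_{\mathcal U}\big(|a-\tilde a|+|b-\tilde b|\big)\,du\le K\max_kS_k,
$$

*where $K$ depends only on $L,C,C',\mu,\ell$ and $T$.*

**Proof.** (a) Put $X_k(w)=e^{\mu y_k(w)}$ and $c=e^{\mu C}$. Since $y_k$ and $\tilde y_k$ are decreasing,

$$
|W_k(y)-\tilde W_k(y)|=\int_0^\infty\big|1\{y_k(w)>y\}-1\{\tilde y_k(w)>y\}\big|\,dw.
$$

Integrating against $e^{\mu y}$ over $(C,\infty)$ gives

$$
\mu S_k=\int_0^\infty|X_k\vee c-\tilde X_k\vee c|\,dw . \tag{C.2}
$$

The pairs $(X_1,X_2)$ and $(\tilde X_1,\tilde X_2)$ lie in the convex cone

$$
\mathcal K=\{(x_1,x_2):0<x_1\le e^{-\mu\underline b(T-\ell)}x_2\}\cup\{0\}.
$$

Because each line is affine, $X_0=\varphi(X_1,X_2)$, where $\varphi(x)=x_1^Ax_2^{1-A}$ and $\varphi(0)=0$. On $\mathcal K$ we have $\varphi(x)\le x_1\le x_2$. Away from the origin,

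$$
|\partial_1\varphi|\le\lambda_1:=Ae^{-\mu\underline b\ell},\qquad|\partial_2\varphi|\le\lambda_2:=(A-1)e^{-\mu\underline bT},
$$

and $\lambda_1+\lambda_2=\Lambda(\mu\underline b)<1$. We claim that, for each $w$,

$$
|X_0\vee c-\tilde X_0\vee c|\le\sum_{k=1,2}\lambda_k\,|X_k\vee c-\tilde X_k\vee c| . \tag{C.3}
$$

We may assume $X_0\ge\tilde X_0$ and $X_0>c$. Choose $x'$ on the segment from $(X_1,X_2)$ to $(\tilde X_1,\tilde X_2)$ with $\varphi(x')=\tilde X_0\vee c$. By the derivative bounds, the left side of (C.3) is at most $\sum_k\lambda_k|X_k-x_k'|$. Both $X_k$ and $x'_k$ are at least $c$, and $x_k'$ lies between $X_k$ and $\tilde X_k$. Hence $|X_k-x'_k|\le|X_k\vee c-\tilde X_k\vee c|$, which proves the claim.

Integrating (C.3) gives $S_0\le\lambda_1S_1+\lambda_2S_2$. Let $E$ be the numerator in (C.1). The relation $h_k=W_k-W_{k-1}$ gives $S_1,S_2\le S_0+E$, so

$$
S_0\le\Lambda(\mu\underline b)(S_0+E).
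$$

Finally, $S_0$ is finite, because $W_0(y)\le M_1((y,\infty))/(\ell\underline b)$ and likewise for $\tilde W_0$. Rearranging proves (C.1).

(b) Put

$$
b^C(w)=\frac{y_2(w)\vee C-y_1(w)\vee C}{T-\ell}\in[0,L].
$$

This is the slope of the line with index $w$ whenever $y_1(w)>C$. For $y\ge C$ and $k=0,1$, it follows that

$$
1-F_k(y)=\int_0^\infty1\{y_k(w)>y\}\,b^C(w)\,dw.
$$

Therefore

$$
\int_{\mathcal U}|q_k-\tilde q_k|\,du\le\int_C^{C'}|F_k-\tilde F_k|\,dy\le(C'-C)\int|b^C-\tilde b^C|\,dw+L\int|y_k\vee C-\tilde y_k\vee C|\,dw .
$$

By (C.2), $\int|y_j\vee C-\tilde y_j\vee C|\,dw\le e^{-\mu C}S_j$ for $j=0,1,2$. The claim follows, since $a=q_0$ and $b=(q_1-q_0)/\ell$. $\square$

### C.4. Lemma on characteristic roots

**Lemma 2** (Roots). *Let $b>0$. Every complex solution of*

$$
Ae^{-zb\ell}-(A-1)e^{-zbT}=1 \tag{C.4}
$$

*has $\operatorname{Re}z\le\kappa^*/b$. Under Assumption 2, there are solutions with real part arbitrarily close to $\kappa^*/b$.*

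**Proof.** Taking absolute values in (C.4) gives $1\le\Lambda(b\operatorname{Re}z)$, which is the first claim.

Under Assumption 2, there are integers $m_j$ with $m_jT/\ell\to1/2$ modulo one. In the irrational case this is Kronecker's theorem. In the other case a constant sequence works. Evaluated at $z+2\pi im_j/(b\ell)$, the left side of (C.4) converges locally uniformly in $z$ to $\Lambda(bz)$. The entire function $\Lambda(bz)-1$ is nonconstant and vanishes at $\kappa^*/b$. Hurwitz's theorem gives the second claim. $\square$

### C.5. Lemma on perturbations

**Lemma 3** (Perturbation). *Let $G$ have a density $g$ satisfying (2.4). Fix $b>0$, an integer $s\ge1$, a point $y_*\in\mathbb R$ and a complex number $\omega$ with $|\omega|=1$. Let $z$ solve (C.4) with $\alpha=\operatorname{Re}z>0$, let $\mu>\kappa^*/b$, and put $\zeta=\kappa+\mu-2\alpha$.*

*There are constants $K$ and $\delta_0>0$ with the following property. Suppose that $0<\delta\le\delta_0$, $\bar y\in(y_*+1,\infty]$ and $\varepsilon>0$ satisfy*

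$$
\varepsilon e^{\zeta y}\le\delta\quad\text{for all }y\in[y_*,\bar y+1). \tag{C.5}
$$

*Then there are a distribution function $\tilde G\in C^s(\mathbb R)$, with density $\tilde g$, and a function $\tilde\eta\in C^s(\mathbb R)$ such that:*

*(i) The derivatives of $\tilde\eta$ of orders $0$ to $s$, and those of $\tilde g/g-1$ of orders $0$ to $s-1$, are bounded by $K\delta$.*

*(ii) For $y_*+1\le y\le\bar y$,*

$$
|g(y)\tilde\eta(y)-\varepsilon\operatorname{Re}(\omega e^{-zy})|\le K\varepsilon\sqrt\delta\,e^{-\mu y}.
$$

*(iii) The coefficients $\tilde a=\tilde G^{-1}$ and $\tilde b=b(1+\tilde\eta\circ\tilde a)$ satisfy Assumption 1. For $y_*+1+2bT\le y\le\bar y$, their densities $\tilde h_1(y),\tilde h_2(y)$ equal those of the location model $G^{-1}(u)+bt$.*

**Proof.** Put $T_k=bt_k$. The constants below do not depend on $\delta$, $\varepsilon$ or $\bar y$. By Lemma 2, $\alpha<\mu$. We look for functions $\sigma$ and $\eta$ on $[y_*,\infty)$ such that, for $y_*\le y\le\bar y$ and $k=1,2$,

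$$
G\big(y+T_k\eta(y)\big)+\sigma\big(y+T_k+T_k\eta(y)\big)=G(y)+\sigma(y). \tag{C.6}
$$

**Step 1.** We write (C.6) as a fixed point problem. Define

$$
\tau^\circ(y)=\varepsilon\operatorname{Re}(\omega e^{-zy}),\qquad\sigma^\circ(y)=\varepsilon\operatorname{Re}\Big(\frac{(T_2-T_1)\,\omega e^{-zy}}{e^{-zT_1}-e^{-zT_2}}\Big).
$$

The denominator is nonzero because $\alpha>0$. By (C.4) and the definitions,

$$
\sigma^\circ=A\sigma^\circ(\cdot+T_1)-(A-1)\sigma^\circ(\cdot+T_2),\qquad\tau^\circ=\frac{\sigma^\circ(\cdot+T_1)-\sigma^\circ(\cdot+T_2)}{T_2-T_1}. \tag{C.7}
$$

For a function $f$ on $[y_*,\infty)$ with locally Lipschitz $s$th derivative, put

$$
[f]_\lambda=\max_{0\le j\le s+1}\ \operatorname*{ess\,sup}_{y\ge y_*}\ e^{\lambda y}|f^{(j)}(y)|.
$$

The product rule gives $[f_1f_2]_{\lambda+\lambda'}\le K[f_1]_\lambda[f_2]_{\lambda'}$. Let $\mathcal S$ be the set of pairs $(\sigma,\tau)$ with

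$$
[\sigma-\sigma^\circ]_\mu\le\varepsilon\sqrt\delta,\qquad[\tau-\tau^\circ]_\mu\le\frac{3\varepsilon\sqrt\delta}{T_2-T_1} .
$$

This set is convex. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

Let $\chi$ be a translate of a fixed smooth cutoff, equal to one on $(-\infty,\bar y]$ and to zero on $[\bar y+1,\infty)$. If $\bar y=\infty$, let $\chi\equiv1$. For $(\sigma,\tau)\in\mathcal S$, put $\eta=\chi\tau/g$ and

$$
\Gamma_k(y)=\sigma\big(y+T_k+T_k\eta(y)\big)+G\big(y+T_k\eta(y)\big)-G(y)-T_kg(y)\eta(y),
$$

$$
\sigma^+=A\Gamma_1-(A-1)\Gamma_2,\qquad\tau^+=\frac{\Gamma_1-\Gamma_2}{T_2-T_1}.
$$

Since $A=T_2/(T_2-T_1)$, we have $\Gamma_k=\sigma^+-T_k\tau^+$. A fixed point of $(\sigma,\tau)\mapsto(\sigma^+,\tau^+)$ therefore satisfies (C.6) wherever $\chi=1$.

**Step 2.** We show that this map sends $\mathcal S$ into itself. On $\mathcal S$ we have $[\sigma]_\alpha+[\tau]_\alpha\le K\varepsilon$. By (2.4), $1/g$ and its derivatives up to order $s+1$ are at most $Ke^{\kappa y}$ on $[y_*,\infty)$. By (C.5), $\varepsilon e^{(\kappa-\alpha)y}\le\delta e^{-(\mu-\alpha)y}$ at every $y\ge y_*$ where $\chi\ne0$. Hence

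$$
[\eta]_{\mu-\alpha}\le K\delta,\qquad\text{and so}\qquad[\eta]_0\le K\delta. \tag{C.8}
$$

For small $\delta$, this gives $|\eta|\le1/2$, so $\Gamma_k$ is well defined. Taylor's formula gives

$$
\begin{aligned}
\Gamma_k(y)-\sigma^\circ(y+T_k)={}&(\sigma-\sigma^\circ)(y+T_k+T_k\eta)\\
&+T_k\eta\int_0^1(\sigma^\circ)'(y+T_k+\lambda T_k\eta)\,d\lambda\\
&+T_k^2\,\eta\,\chi\tau\int_0^1(1-\lambda)\frac{g'(y+\lambda T_k\eta)}{g(y)}\,d\lambda .
\end{aligned}
$$

By the chain rule and (C.8), the first term has $[\cdot]_\mu$ norm at most $(1+K\delta)e^{-\mu T_k}\varepsilon\sqrt\delta$. The integral in the second term has $[\cdot]_\alpha$ norm at most $K\varepsilon$. The integral in the third has $[\cdot]_0$ norm at most $K$, by (2.4) and because $\log g$ is Lipschitz. So the second and third terms have $[\cdot]_\mu$ norm at most $K\varepsilon\delta$. Combining these bounds with (C.7), we obtain

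$$
[\sigma^+-\sigma^\circ]_\mu\le\{\Lambda(\mu b)+K\sqrt\delta\}\,\varepsilon\sqrt\delta,\qquad[\tau^+-\tau^\circ]_\mu\le\frac{2+K\sqrt\delta}{T_2-T_1}\,\varepsilon\sqrt\delta .
$$

Since $\Lambda(\mu b)<1$, the map preserves $\mathcal S$ for small $\delta$. It is continuous under locally uniform convergence. The Schauder–Tychonoff theorem gives a fixed point $(\sigma,\tau)$.

**Step 3.** We build the model. Let $\chi_0$ be smooth, equal to zero on $(-\infty,y_*]$ and to one on $[y_*+1,\infty)$. Put

$$
\tilde\eta=\chi_0\eta,\qquad\tilde g=(1+\tilde\eta)(g+\chi_0\chi\sigma')+c_0\chi_0',
$$

where $c_0$ makes $\tilde g$ integrate to one. The argument for (C.8) also bounds $\chi\sigma'/g$ and its first $s-1$ derivatives by $K\delta$. Hence $|c_0|\le K\delta$, and (i) follows. In particular $\tilde g>0$ for small $\delta$.

Claim (ii) holds because $g\tilde\eta=\tau$ for $y_*+1\le y\le\bar y$. Assumption 1 holds because $x\mapsto x+bt(1+\tilde\eta(x))$ is strictly increasing for $|t|\le1$ and small $\delta$.

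It remains to compare the densities. Let $y_*+1+2bT\le y\le\bar y$. For $k=0,1,2$, let $x_k$ solve $x_k+T_k(1+\tilde\eta(x_k))=y$. Then $y_*+1\le x_k\le\bar y$. On this range, $\tilde\eta=\eta$ and $\tilde g/(1+\eta)=(G+\sigma)'$. By (F3),

$$
b\,\tilde h_k(y)=(G+\sigma)(x_{k-1})-(G+\sigma)(x_k).
$$

By (C.6), $(G+\sigma)(x_k)=G(y-T_k)+\sigma(y)$ for $k=1,2$. The same identity is trivial for $k=0$. The term $\sigma(y)$ cancels, and

$$
b\,\tilde h_k(y)=G(y-T_{k-1})-G(y-T_k)=b\,h_k(y).\qquad\square
$$
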